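# Lower Bounds for Convex Duals of General Graph Matching Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling algorithm of Gabow and Tarjan certifies an optimum matching by $O(n)$ dual values, attached to a blossom tree that depends on the costs. This paper asks whether a small, fixed set of convex variables can replace the tree. Divide the edges into two parts, allow each part an arbitrary convex program, and count only the variables that the two programs share. If the parts meet in $k$ vertices, $k$ shared variables suffice for minimum perfect matching on a bipartite graph. We show that for general graphs the worst case is exactly $2^{k-1}-1$. The extremal graph has $2^{O(k)}$ vertices, and for nonnegative costs it needs at least $2^{(k-1)/2}-2$ shared variables for any finite approximation ratio. We also study maximum perfect matching with nonnegative costs on a suitably divided complete graph. For $\epsilon$ below an absolute constant, the number of shared variables needed for ratio $1+\epsilon$ is $n\min\{n,\epsilon^{-2}\}$, to within a factor $O(\log n)$. These are bounds on formulations, not on running time.

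## 1. Introduction.

Algorithms for weighted matching are guided by dual variables. In a bipartite graph the duals are one price per vertex, and they range over a convex set. In a general graph Edmonds' duals [E] also assign values to odd sets. Only $O(n)$ of these values need be nonzero, but their positions depend on the costs. Thus the duals can be regarded as a short list of numbers or as a point of a convex set. We show that no choice of variables has both advantages.

Throughout, $n$ and $m$ are the numbers of vertices and edges. Gabow and Tarjan [GT] find a minimum perfect matching, for integer costs of magnitude at most $N$, in time $O(\sqrt{n\alpha(m,n)\log n}\;m\log(nN))$. They trace the excess over their bipartite bound to blossoms. In particular, bipartite prices can be absorbed into the costs at the start of a scale, while inherited blossom values cannot [GT, Section 3]. They also compute exact duals on a blossom tree, for use when part of the graph changes (Theorem 10.4), and approximately optimum matchings with relative error $1/n$ or less (Theorem 10.2). Duan, Pettie and Su [DPS] reduced the time to $O(\sqrt n\,m\log(nN))$, still using blossoms.

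A more basic improvement would remove the blossom tree from the dual. The cutting plane method of Blikstad et al. [BBEMN] shows the value of this. It solves bipartite matching with nearly linear communication between two parties who each hold some of the edges, because the dual is a convex program in $n$ variables. Both [BBEMN] and [CJSY] point to the lack of a comparable program for general graphs.

We measure a convex program by the number of variables shared between two parts of the edge set. Call this number its *dimension*; Section 1.1 gives the precise definition. Costs are nonnegative. We prove two results.

(*i*) Suppose the parts meet in $k\ge2$ vertices. Minimum perfect matching always has an exact convex dual of dimension at most $2^{k-1}-1$. We construct a graph with $2^{O(k)}$ vertices that needs this dimension. On the same graph, approximation ratio $\alpha$ needs dimension at least $\max\{2^{k-1}/\alpha,\,2^{(k-1)/2}\}-2$ (Theorem 4.1). In contrast, a bipartite graph needs dimension at most $k$, and a blossom tree passes only $2k-1$ numbers between the parts.

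(*ii*) For large even $n$, the edges of $K_n$ can be divided so that the following holds for maximum perfect matching. Ratio $1+\epsilon$ needs dimension $\Omega(n/(\epsilon^2\log(1/\epsilon)))$ when $n^{-1/2}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant. It needs dimension $\Omega(n^2)$ when $\epsilon\le n^{-1/2-\delta}$ for a fixed $\delta>0$ (Theorem 5.1). Dimension $O(n\epsilon^{-2}\log n)$ suffices (Theorem 7.1). So at the accuracy of [GT, Theorem 10.2], no convex dual improves by more than a constant factor on sharing every edge cost.

The closest earlier lower bounds concern the *size* of a formulation. Yannakakis [Y] proved an exponential bound for symmetric linear programs for matching, and Rothvoss [R] for all linear programs. Braun and Pokutta [BP] and Sinha [Si] treat approximation, and a recent preprint [O] treats semidefinite programs. These results do not bound our dimension, since each of our two parts may use any number of private variables and arbitrary convex constraints. Counting the real coordinates of a certificate is familiar in economics (see [NS]). Without convexity that count is small for matching, because of the blossom tree.

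Our proofs begin by turning a formulation into a matrix of low rank, in the spirit of [Y]. The difficulty is that the formulation determines very few entries of the matrix. For (*i*) we arrange that these entries form a random pattern without rectangles, and we count sign patterns by the method of Alon, Frankl and Rödl [AFR]. Tancer [T] used projective planes, which are also free of rectangles, to obstruct representations by convex sets. For (*ii*) we expose a random matching one edge at a time and follow the volume spanned by the associated dual solutions. The dependence on $\epsilon$ resembles Alon's rank bound for perturbed identity matrices [A], and our upper bound uses the standard nearly orthogonal vectors from that setting.

Section 2 gives the reduction to matrices. Sections 3–4 prove (*i*). Section 5 derives the lower bounds of (*ii*) from one inequality, which Section 6 proves. Section 7 gives the upper bound. Section 8 extends (*i*) to primal formulations, unweighted matching and graphs of degree three. Section 9 lists open questions.

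We end this section with notation. The set of integers from $i$ to $j$ is $[i..j]$. For a real function $f$ and a set $S$, $f(S)$ is the sum of $f$ over $S$. An edge is a set of two vertices, and it *crosses* $S$ if exactly one of them is in $S$. A bracketed condition such as $[e\subseteq S]$ is 1 if true and 0 if false. A family of sets is *laminar* if any two members are disjoint or nested. Norms and distances are Euclidean.

### 1.1. Convex duals and Edmonds' duals.

Let $G=(V,E)$ have a perfect matching. A *split* is a partition of $E$ into *sides* $E_1,E_2$. Its *separator* $K$ is the set of vertices incident to both sides. Let $A_s$ be the set of vertices incident only to $E_s$. For a matching $M$ write $M_s=M\cap E_s$.

A *convex dual of dimension $D$ for minimum perfect matching* is a pair of functions $F_1(c,w),F_2(c,w)$, defined for costs $c\ge0$ and $w\in\mathbf R^D$, with the following properties. Each $F_s$ is concave in $(c,w)$ and depends only on $w$ and the costs of $E_s$. Also
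$$F_1(c,w)+F_2(c,w)\le c(M)\qquad\text{for all }c,\ w\text{ and perfect matchings }M.\tag{1}$$
Infinite values are allowed, and the sum is $-\infty$ if either term is. The dual has *ratio* $\alpha\ge1$ if for every $c$, $\sup_w(F_1+F_2)$ is at least $1/\alpha$ times the minimum cost. It is *exact* if it has ratio 1.

For *maximum* perfect matching everything is reversed. The functions are convex, their sum is at least $c(M)$, and $\inf_w(F_1+F_2)$ is at most $\alpha$ times the maximum cost.

This definition covers any dual program, jointly convex in the costs and the variables, in which each constraint and each term of the objective belongs to one side. The vector $w$ lists the variables used by both sides, and $F_s$ results from optimizing the private variables of side $s$. We assume nothing about how hard it is to compute $F_s$.

We use two forms of Edmonds' duality theorem ([E]; see [S, Chapters 25–26]).

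For minimum perfect matching there are $y:V\to\mathbf R$ and values $z(B)\ge0$ on a laminar family of odd sets such that
$$y(e)+z(\{B\mid e\text{ crosses }B\})\le c(e)\quad\text{for }e\in E,\tag{2}$$
and $y(V)+\sum_Bz(B)$ is the minimum cost. In a bipartite graph we can take $z=0$.

For maximum cost matching there are $y\ge0$ and values $z(B)\ge0$ on odd sets of at least three vertices such that
$$y(e)+z(\{B\mid e\subseteq B\})\ge c(e)\quad\text{for }e\in E,\tag{3}$$
and $y(V)+\sum_Bz(B)(|B|-1)/2$ is the maximum cost.

The next lemma is the usual dynamic program across a separator, written as a dual.

**Lemma 1.1.** A split with $|K|=k\ge1$ has an exact convex dual for minimum perfect matching of dimension at most $2^{k-1}-1$. If $G$ is bipartite it has one of dimension $k$.

**Proof.** Call $X\subseteq K$ *feasible* if for some perfect matching $M$, $M_1$ covers precisely $A_1\cup X$. All feasible sets have the same parity, so there are at most $2^{k-1}$. For feasible $X$ let $m_1(X)$ be the least cost of a matching in $E_1$ covering precisely $A_1\cup X$. Define $m_2(X)$ likewise for $E_2$ and $A_2\cup(K-X)$. Take a variable $w_X$ for each feasible $X$, and put
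$$F_1=\min_X\,(m_1(X)-w_X),\qquad F_2=\min_X\,(m_2(X)+w_X).$$
These are minima of linear functions, and they satisfy (1). The choice $w=m_1$ shows that the dual is exact. Adding a constant to all $w_X$ leaves the sum unchanged, so one variable can be fixed at zero.

Now take optimum duals (2), and let
$$w_X=y(X)+z(\{B\mid |B\cap(A_1\cup X)|\text{ is odd}\}).\tag{4}$$
If $|B\cap(A_1\cup X)|$ is odd, the matching that defines $m_1(X)$ crosses $B$. Otherwise the one that defines $m_2(X)$ does. Hence $F_1\ge y(A_1)$ and $F_2\ge y(A_2\cup K)+\sum_Bz(B)$, so (4) is optimum. In a bipartite graph we can therefore restrict $w$ to the vectors $w_X=y(X)$, $y\in\mathbf R^K$. ▮

Equation (4) shows what the blossom tree saves. Up to an additive constant, $w_X$ is a linear combination of the functions $(-1)^{|X\cap T|}$, where $T$ is a single vertex of $K$ or a nonempty set $B\cap K$. These sets form a laminar family, so there are at most $2k-1$ of them. Thus an optimum $w$ always lies in one of finitely many subspaces of dimension at most $2k-1$.

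## 2. From convex duals to matrices.

This section gives the only property of convex duals needed for our lower bounds. Each perfect matching supplies an affine function of $w$ that estimates how much of its cost lies on side 1.

**Lemma 2.1.** Fix a convex dual, a real number $b$ and finitely many points $(c^j,w^j)$. Write $f_j=F_1(c^j,w^j)$.

(a) Suppose the dual is for minimum perfect matching and $F_1+F_2\ge b$ at each point. Then every perfect matching $M$ has an affine function $\ell_M$ on $\mathbf R^D$ such that for all $j$,
$$b-c^j(M_2)\le f_j-\ell_M(w^j)\le c^j(M_1).$$

(b) Suppose the dual is for maximum perfect matching and $F_1+F_2\le b$ at each point. Then the same holds with both inequalities reversed.

**Proof.** (a) By the hypothesis and (1), both functions are finite at each point. Put $u_j=f_j-c^j(M_1)$ and $v_j=c^j(M_2)-F_2(c^j,w^j)$. It suffices to find an affine $\ell$ with $u_j\le\ell(w^j)\le v_j$ for all $j$.

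Suppose there is none. Farkas' lemma gives nonnegative vectors $\lambda,\lambda'$ with
$$\sum\lambda_j=\sum\lambda'_j,\qquad\sum\lambda_jw^j=\sum\lambda'_jw^j,\qquad\sum\lambda_ju_j>\sum\lambda'_jv_j.$$
The first sum is positive, so scale it to 1. Let $w$ be the common value in the second equation. Let $c$ equal $\sum\lambda_jc^j$ on $E_1$ and $\sum\lambda'_jc^j$ on $E_2$. By concavity,
$$F_1(c,w)-c(M_1)\ge\sum\lambda_ju_j>\sum\lambda'_jv_j\ge c(M_2)-F_2(c,w).$$
This contradicts (1).

(b) Apply the same argument to the negatives of $F_1$, $F_2$, $b$ and the matching costs. ▮

The two bounds in the lemma are close only when $M$ is nearly optimum for $c^j$. So we know few entries of the matrix $(f_j-\ell_M(w^j))$, and we must show that these entries already force high rank.

## 3. A sparse pattern that forces high rank.

This section constructs the pattern of entries used for small separators.

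Let $K$ be a set of $k\ge2$ vertices, fix $v^*\in K$, and put $h=2^{k-1}$. Let $X$ range over the even subsets of $K$ and $T$ over the subsets of $K-\{v^*\}$. Define $h\times h$ matrices
$$Q(X,T)=|X\cap T|\bmod2,\qquad H(X,T)=1-2Q(X,T).$$
The map $X\mapsto X-\{v^*\}$ is a bijection onto the subsets of $K-\{v^*\}$. Hence $H$ is a Hadamard matrix, i.e., $H^{\mathsf T}H=hI$.

We use two published results.

*Warren's theorem* [W]. If $a\ge l$, then $a$ real polynomials of degree at most $d$ in $l$ variables take at most $(4\mathrm eda/l)^l$ sign vectors in $\{-1,1\}^a$.

*Forster's theorem* [F]. A real matrix whose entries have the signs of an $h\times h$ Hadamard matrix has rank at least $\sqrt h$.

A *rectangle* is a set of four matrix positions lying in two rows and two columns.

**Lemma 3.1.** There are a multiple $q$ of $h$, with $q=h^{O(1)}$, and a set $\Gamma\subseteq[1..q]^2$ containing no rectangle, such that the following holds. Any real $q\times q$ matrix of rank less than $5h^2$ that is positive on $\Gamma$ has fewer than $q^2/h^2$ nonpositive entries.

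**Proof.** Let $q$ be the least positive multiple of $h$ with $q^{1/4}\ge100h^4\ln q$. Call a set of at least $q^2/h^2$ positions *bad* if it is the set of nonpositive entries of a matrix of rank less than $5h^2$. We need $\Gamma$ to meet every bad set.

Subtract a small positive constant from such a matrix. The result has rank at most $5h^2$, has no zero entry, and is negative precisely on the bad set. The entries of a matrix of rank at most $5h^2$ are $q^2$ quadratic polynomials in $10h^2q$ variables. So by Warren's theorem there are at most $q^{10h^2q}$ bad sets.

Select each position independently with probability $q^{-3/4}$. The expected number of selected rectangles is at most $q/4$. Thus with probability at least $3/4$ there are at most $q$.

The expected number of selected positions in a given bad set is at least $q^{5/4}/h^2>2q$. By the Chernoff bound, the probability that at most $q$ are selected is at most
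$$\exp(-q^{5/4}/(8h^2))\le q^{-12h^2q}.$$
Hence some selection has at most $q$ rectangles and more than $q$ positions in every bad set. Delete one position from each rectangle to get $\Gamma$. ▮

Label the rows $i\in[1..q]$ with sets $X_i$ and the columns $j\in[1..q]$ with sets $T_j$, using each label $q/h$ times. A *transversal* is an $h\times h$ submatrix with one row and one column of each label. We index it by these labels.

**Lemma 3.2.** Let $Z$ be a $q\times q$ matrix of rank at most $h$, with $|Z(i,j)-H(X_i,T_j)|<\eta$ for all $(i,j)\in\Gamma$. Then some transversal of $Z$ differs from $H$ by less than $\eta$ in every entry.

**Proof.** The matrix with entries $Z(i,j)-H(X_i,T_j)$ has rank at most $2h$. So the matrix with entries
$$\eta^2-(Z(i,j)-H(X_i,T_j))^2$$
has rank at most $4h^2+1<5h^2$. It is positive on $\Gamma$. By Lemma 3.1, a uniformly random transversal contains on average fewer than one of its nonpositive entries. Some transversal contains none. ▮

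## 4. Small separators.

This section builds a graph that has a perfect matching for each row of $\Gamma$ and an odd set for each column. It then proves the first main result.

The vertex set is the disjoint union of $K$, $A_1$ and $A_2$, formed as follows.

- For each row $i$ and each $v\in K$ there is a vertex $v_i$. It is in $A_1$ if $v\in X_i$ and in $A_2$ otherwise.
- For each column $j$ and $s=1,2$ there are two vertices $a_{sj},a'_{sj}$ in $A_s$.
- If necessary, one more vertex is added to $A_2$ to make $n$ even.

Side $E_s$ consists of all pairs in $K\cup A_s$ that have a vertex in $A_s$. Call this split graph $G_k$. Its separator is $K$, it has $O(kq)=2^{O(k)}$ vertices, and $|A_1|$ is even.

For a column $j$ define $S_j$ by starting with
$$T_j\cup\{v_i\mid v\in T_j,\ (i,j)\in\Gamma\}.$$
Add $a_{1j}$ if it is needed to make $|S_j\cap A_1|$ even. Then add $a_{2j}$ if it is needed to make $|S_j|$ odd.

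**Lemma 4.1.** Each row $i$ has a perfect matching $M^i$ with this property. For every $(i,j)\in\Gamma$, exactly one edge of $M^i$ crosses $S_j$. That edge is in $E_1$ if $Q(X_i,T_j)=1$ and in $E_2$ otherwise.

**Proof.** Consider only columns $j$ with $(i,j)\in\Gamma$. Match each $v\in K$ to $v_i$. None of these edges crosses any $S_j$.

Let $R_{sj}$ be the set of vertices of $S_j\cap A_s$ that are still free. These sets are pairwise disjoint. Indeed, a vertex common to $R_{sj}$ and $R_{sj'}$, $j\ne j'$, would have the form $v_{i'}$ with $i'\ne i$. Then rows $i,i'$ and columns $j,j'$ would give a rectangle in $\Gamma$.

Pair up the vertices within each $R_{sj}$. If one is left over, match it to $a'_{sj}$. The number of free vertices remaining in $A_1$ is even, since $|A_1|$ and $|X_i|$ are even. The same then holds for $A_2$, since $n$ is even. These vertices lie in none of the sets $S_j$ under consideration. Pair them up within each side.

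The number of edges of $M^i_s$ crossing $S_j$ is $|R_{sj}|\bmod2$. For $s=1$ this is $Q(X_i,T_j)$, because $|R_{1j}|=|S_j\cap A_1|-|X_i\cap T_j|$. The total over both sides is odd, because $|S_j|$ is odd. The lemma follows. ▮

**Theorem 4.1.** Let $k\ge2$, and consider a convex dual of dimension $D$ for minimum perfect matching on the split graph $G_k$.

(a) If the dual is exact then $D\ge2^{k-1}-1$. Thus the first bound of Lemma 1.1 is attained for every $k\ge2$.

(b) If the dual has finite ratio $\alpha$ then $D+2\ge\max\{2^{k-1}/\alpha,\ 2^{(k-1)/2}\}$.

**Proof.** Assume $D+2\le h$, since otherwise both parts hold. In part (a) put $\alpha=1$. Choose any $\eta$ with $1-1/\alpha<\eta<1$, and then $b$ with $1-\eta<b<1/\alpha$.

Let $c^j$ be 1 on the edges crossing $S_j$ and 0 elsewhere. Every perfect matching costs at least 1. So some $w^j$ has $F_1(c^j,w^j)+F_2(c^j,w^j)\ge b$. Apply Lemma 2.1(a), and write $\ell_i$ for the affine function of $M^i$. For $(i,j)\in\Gamma$, Lemma 4.1 gives
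$$b-1+Q(X_i,T_j)\le f_j-\ell_i(w^j)\le Q(X_i,T_j).$$
Define
$$Z(i,j)=(b-2f_j)+2\ell_i(w^j).$$
This matrix has rank at most $D+2$. On $\Gamma$ it differs from $H(X_i,T_j)$ by at most $1-b<\eta$. Lemma 3.2 gives a transversal $Z'$ that differs from $H$ by less than $\eta$ in every entry.

(b) Since $\eta<1$, $Z'$ has the signs of $H$. Forster's theorem gives $D+2\ge\sqrt h$.

Next, every unit vector $u$ in the kernel of $Z'$ has $\|(H-Z')u\|^2=h$. The sum of these quantities over an orthonormal basis of the kernel is at most the sum of the squared entries of $H-Z'$. Thus $(h-D-2)h\le\eta^2h^2$. Letting $\eta$ decrease to $1-1/\alpha$ gives
$$D+2\ge(1-(1-1/\alpha)^2)h\ge h/\alpha.$$

(a) For nonempty $X$ and $T$ define
$$Z''(X,T)=Z'(X,T)-Z'(\emptyset,T)-Z'(X,\emptyset)+Z'(\emptyset,\emptyset).$$
The terms $b-2f_j$ cancel, as do the constant terms of the functions $\ell_i$. What remains is the inner product of a vector in $\mathbf R^D$ depending on $X$ with one depending on $T$. So $Z''$ has rank at most $D$.

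Let $Q'$ be $Q$ without the row and column labelled $\emptyset$. Each entry of $Z''$ is within $4\eta$ of the corresponding entry of $-2Q'$. Subtracting row $\emptyset$ of $H$ from the other rows shows that $\det(-2Q')=\pm\det H\ne0$. Since $\eta$ can be arbitrarily small, we can make $Z''$ nonsingular. Hence $D\ge h-1$. ▮

The exponential size of $G_k$ is unavoidable. Any split has an exact dual of dimension $|E_1|$, in which $w$ is a copy of the costs of $E_1$ and side 2 solves the whole problem. In terms of $n$, the theorem says that a separator of $O(\log n)$ vertices can require dimension $n^{\Omega(1)}$, whatever the ratio.

## 5. The complete graph: high-level analysis.

This section and the next two concern maximum perfect matching on $K_n$, for even $n$. We first define the split and extract linear functions from a dual. Then we derive the lower bound, assuming one inequality.

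Let $W$ be a set of $\lfloor n/3\rfloor$ *points*. Associate three vertices $u^0,u^1,u^2$ of $K_n$ with each point $u$, leaving at most two vertices unused. Let $E_1$ consist of the edges $u^1v^1$, and let $E_2$ contain all other edges. Call this the *standard split*.

Fix a convex dual for the standard split, of dimension $D$ and ratio $1+\epsilon$, where $0<\epsilon\le1/16$. For a set $S$ of five points, let $c^S$ be 1 on the edges that join two of its fifteen vertices and 0 elsewhere. No matching costs more than 7. So we can choose $w^S$ with
$$F_1(c^S,w^S)+F_2(c^S,w^S)\le7+8\epsilon.$$
Put $x_S=(w^S,1)\in\mathbf R^{D+1}$.

**Lemma 5.1.** Let $P$ be a set of disjoint pairs of points. There are vectors $p_e\in\mathbf R^{D+1}$, $e\in P$, such that every set $S$ of five points satisfies
$$\sum_{e\in P}(p_e\cdot x_S)^2\le20,\tag{5a}$$
$$\sum_{e\in P}(p_e\cdot x_S-[e\subseteq S])^2\le64\epsilon^2\quad\text{if }S\text{ contains two pairs of }P.\tag{5b}$$

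**Proof.** For $J\subseteq P$ form a perfect matching $M^J$ as follows.

- For $uv\in J$ take $u^1v^1,\ u^0u^2,\ v^0v^2$.
- For $uv\in P-J$ take $u^2v^2,\ u^0u^1,\ v^0v^1$.
- For a point $u$ in no pair take $u^0u^1$.

Pair the remaining vertices arbitrarily; this uses only edges of $E_2$.

Suppose $S$ contains $t$ pairs of $P$. Then $c^S(M^J)\ge5+t$, and $c^S(M^J_1)$ is the number of pairs of $J$ in $S$. Lemma 2.1(b) gives an affine function $\ell_J$ with
$$f_S-\ell_J(w^S)=\sum_{e\in J}[e\subseteq S]+\Delta_J(S),\qquad0\le\Delta_J(S)\le2-t+8\epsilon.$$

Choose $J$ uniformly at random. Let $\sigma_e$ be $1$ if $e\in J$ and $-1$ otherwise. Define $p_e$ by $p_e\cdot(w,1)=-2\,\mathbf E(\sigma_e\ell_J(w))$. Multiplying the last equation by $2\sigma_e$ and averaging gives
$$p_e\cdot x_S-[e\subseteq S]=2\,\mathbf E(\sigma_e\Delta_J(S)).$$
The variables $\sigma_e$ are orthonormal and have mean zero. By Bessel's inequality,
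$$\sum_e(p_e\cdot x_S-[e\subseteq S])^2\le4\operatorname{Var}\Delta_J(S)\le(2-t+8\epsilon)^2.$$
For $t=2$ this is (5b). In all cases the right side is at most 9 and $t\le2$. So (5a) follows from $(3+\sqrt2)^2<20$. ▮

Section 6 deduces the following *volume inequality* from Lemma 5.1. There is an absolute constant $\mu$, $0<\mu\le1/8$, such that every integer $\tau$ with $2\le\tau\le n/24$ satisfies
$$(D+1)\ln(1+\epsilon^{-2})\ \ge\ \mu\,n\tau\,\ln\frac{\mu}{\tau\epsilon^2}.\tag{6}$$

**Theorem 5.1.** There is a constant $\epsilon_0>0$ with the following property. For sufficiently large even $n$, consider a convex dual for maximum perfect matching on the standard split of $K_n$, of dimension $D$ and ratio $1+\epsilon$.

(a) If $n^{-1/2}\le\epsilon\le\epsilon_0$ then $D=\Omega(n/(\epsilon^2\log(1/\epsilon)))$.

(b) If $0\le\epsilon\le n^{-1/2}$ then $D=\Omega(n^2/\log n)$.

(c) If $0\le\epsilon\le n^{-1/2-\delta}$ for a fixed $\delta>0$ then $D=\Omega(n^2)$, with constants depending on $\delta$.

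**Proof.** (a) Take $\tau=\lfloor\mu/(3\epsilon^2)\rfloor$ in (6). Then $\tau\le n/24$, and $\tau\ge2$ if $\epsilon_0\le1/16$ is small enough. The logarithm on the right is at least 1.

(b) A dual of a given ratio also has every larger ratio. Apply (a) with $\epsilon=n^{-1/2}$.

(c) Similarly we can assume $\epsilon=n^{-1/2-\delta}$. Take $\tau=\lfloor n/24\rfloor$. Both logarithms in (6) are then $\Theta(\log n)$. ▮

## 6. The volume inequality.

This section proves (6), thereby completing the proof of Theorem 5.1.

Here is the idea. Expose the pairs of a random $P$ one at a time, and work modulo the vectors $x_S$ for which $S$ contains two exposed pairs. Each unexposed pair would contribute a new subspace. Take five unexposed points $S$. If $D$ is small, then $x_S$ is close to the sum of the subspaces of any two disjoint pairs in $S$, and these subspaces are nearly independent. Five of the pairs in $S$ form a cycle under disjointness. Going around this odd cycle shows that $x_S$ is close to zero, which Lemma 5.1 forbids.

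We start with terminology. Choose $g=\lfloor n/(24\tau)\rfloor\ge n/(48\tau)$ disjoint *groups* of $8\tau$ points each. From now on every pair and every set $S$ lies within one group. Restrict attention to the span of the vectors $x_S$, which has dimension $r\le D+1$. Choose coordinates in this span so that
$$8\tau^2\epsilon^2\sum_{\text{groups}}\mathbf E_S\,x_Sx_S^{\mathsf T}=I,\tag{7}$$
where $S$ is uniform among the five-point subsets of the group. Express the linear functions $p_e$ in the new coordinates, so that (5a)–(5b) still hold.

A *test* consists of two disjoint pairs $e,f$, unordered, and a fifth point of their group. Its set $S$ consists of these five points. Let $Y(e,f)$ be the set of $8\tau-4$ tests with pairs $e,f$.

Enlarge $\mathbf R^r$ by one private coordinate for each test. Identify a test with the vector that is $x_S/\sqrt{8\tau-4}$ in $\mathbf R^r$, 1 in its private coordinate, and 0 elsewhere. The vector $x_S$ itself has all private coordinates zero. For a set $A$ of tests let $\langle A\rangle$ be its span, and let $\Phi(A)$ be the natural logarithm of its Gram determinant. Equivalently,
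$$\Phi(A)=\ln\det\Big(I+\frac1{8\tau-4}\sum_{\text{tests in }A}x_Sx_S^{\mathsf T}\Big).\tag{8}$$

Write $\Phi(A\mid B)=\Phi(A\cup B)-\Phi(B)$. For disjoint $A,B$ this is the logarithm of the Gram determinant of $A$ after projection orthogonal to $\langle B\rangle$. For a single test outside $B$ it is the logarithm of the squared distance to $\langle B\rangle$, and that distance is at least 1. Adding tests one at a time shows that $\Phi(A\mid B)$ is nonnegative and does not increase when $B$ grows. We refer to these two properties as *submodularity*.

**Lemma 6.1.** (a) Let $B$ be a set of tests disjoint from $Y(e,f)$. The average of $\operatorname{dist}(x_S,\langle B\rangle)^2$ over the tests in $Y(e,f)$ is at most $\exp\Phi(Y(e,f)\mid B)$.

(b) Let $U,A,B$ be disjoint sets of tests, and let $\pi$ be the projection orthogonal to $\langle U\rangle$. Put $\beta=\Phi(A\mid U)-\Phi(A\mid U\cup B)$. Then any $a\in\pi\langle A\rangle$ and $b\in\pi\langle B\rangle$ satisfy $\|a\|\le\exp(\beta/2)\,\|a+b\|$.

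(c) For $p,x\in\mathbf R^r$ and a set $U$ of tests,
$$(p\cdot x)^2\le\operatorname{dist}(x,\langle U\rangle)^2\Big(\|p\|^2+\frac1{8\tau-4}\sum_{\text{tests in }U}(p\cdot x_S)^2\Big).$$

**Proof.** (a) After projection orthogonal to $\langle B\rangle$, the Gram matrix of $Y(e,f)$ is $I+C$. Here $C$ is positive semidefinite and its trace is the stated average. Now use $\det(I+C)\ge\operatorname{tr}C$.

(b) Let $\pi'$ be the projection orthogonal to $\langle U\cup B\rangle$. Its restriction to $\pi\langle A\rangle$ has singular values at most 1, and their product is $\exp(-\beta/2)$. So each is at least $\exp(-\beta/2)$. Since $\pi'b=0$, we get $\|a+b\|\ge\|\pi'a\|\ge\exp(-\beta/2)\|a\|$.

(c) Extend $p$ by the value $-p\cdot x_S/\sqrt{8\tau-4}$ in the private coordinate of each test in $U$. The resulting vector is orthogonal to $\langle U\rangle$. Apply the Cauchy–Schwarz inequality to it and the component of $x$ orthogonal to $\langle U\rangle$. ▮

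Now order the points of each group uniformly at random, independently for different groups. Pair the first point with the second, the third with the fourth, and so on. Let $P$ be the set of all these pairs. Let $\mathcal Y_s$ be the set of tests whose two pairs belong to $P$ and lie in group $s$. Define
$$L_s=\mathbf E\,\Phi(\mathcal Y_s\mid\mathcal Y_1\cup\dots\cup\mathcal Y_{s-1}).$$
Each $\mathcal Y_s$ is a union of $\binom{4\tau}2\le8\tau^2$ sets $Y(e,f)$, and a random one of its tests has a uniformly distributed set $S$. So (7), (8) and the concavity of $\ln\det$ give
$$\sum_sL_s\le(D+1)\ln(1+\epsilon^{-2}).\tag{9}$$

Fix a group $s$, and let $t\in[\tau..3\tau]$. Call the first $t$ pairs of the group *exposed*, and call the other points of the group *fresh*. Let $U_t$ be the union of $\mathcal Y_1,\dots,\mathcal Y_{s-1}$ and all $Y(e,f)$ with $e,f$ exposed. For any pair $e$ of fresh points let $A_t(e)$ be the union of $Y(e,f)$ over exposed $f$.

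For $t<3\tau$ let $v_0,\dots,v_4$ be the first five fresh points. They exist since $2t+5\le8\tau$. Reading subscripts modulo 5, put $e_i=v_{2i}v_{2i+1}$. Then $e_i$ is disjoint from $e_{i-1}$ and $e_{i+1}$, and the latter two pairs share one point. Also $e_0$ and $e_1$ are the next two pairs of $P$. Define nonnegative random variables
$$\gamma_{t,i}=\Phi\big(Y(e_i,e_{i+1})\mid U_t\cup A_t(e_i)\cup A_t(e_{i+1})\big),$$
$$\beta_{t,i}=\Phi\big(A_t(e_i)\mid U_t\big)-\Phi\big(A_t(e_i)\mid U_t\cup A_t(e_{i-1})\cup A_t(e_{i+1})\big).$$
By symmetry their expectations do not depend on $i$. Call these expectations $\gamma_t$ and $\beta_t$.

**Lemma 6.2.** Every $t\in[\tau..3\tau-1]$ has $\gamma_t\le2L_s/\tau^2$. Furthermore $\sum_{t=2\tau}^{3\tau-1}\beta_t\le10L_s/\tau$.

**Proof.** Consider the $\binom{t+2}2$ sets $Y(e,f)$ formed from the first $t+2$ pairs of group $s$. Add them one at a time to the tests of the earlier groups. The expected total increase in $\Phi$ is at most $L_s$. By submodularity each set increases $\Phi$ by at least as much as it would if it were added last. By symmetry the expectation of that last increase is $\gamma_t$. This proves the first bound.

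For the second bound define
$$\phi_t=\mathbf E\,\Phi(A_t(f)\cup A_t(f')\mid U_t),$$
where $f,f'$ are uniformly random pairs of fresh points that share exactly one point. Since $U_{t+1}=U_t\cup A_t(e_0)$, submodularity gives $\phi_t\le2\,\mathbf E\,\Phi(U_{t+1}\mid U_t)$. These upper bounds sum to at most $2L_s$. So some $t_0\in[\tau..2\tau-1]$ has $\phi_{t_0}\le2L_s/\tau$.

Next we compare $\phi_{t+1}$ with $\phi_t$. Both can be evaluated using the pairs $e_{-1},e_1$ defined at time $t$. Put $B=A_t(e_{-1})\cup A_t(e_1)$. Expanding the definitions shows
$$\Phi(B\mid U_{t+1})=\Phi(B\mid U_t)-\beta_{t,0}.$$
The set $A_{t+1}(e_{-1})\cup A_{t+1}(e_1)$ consists of $B$, $Y(e_{-1},e_0)$ and $Y(e_0,e_1)$. By submodularity, adding the last two sets to $B\cup U_{t+1}$ increases $\Phi$ by at most $\gamma_{t,-1}+\gamma_{t,0}$. Thus
$$\phi_{t+1}\le\phi_t-\beta_t+2\gamma_t.$$
Sum this over the at most $2\tau$ values $t\in[t_0..3\tau-1]$. Since $\phi_{3\tau}\ge0$, the values $\beta_t$ total at most $2L_s/\tau+8L_s/\tau$. ▮

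The next lemma contains the argument around the odd cycle.

**Lemma 6.3.** Let $\mathcal V_i$, $i$ modulo 5, be subspaces of a Euclidean space, let $\xi$ be a vector, and let $R\ge1$. Suppose that for each $i$,

(*i*) $\operatorname{dist}(\xi,\mathcal V_i+\mathcal V_{i+1})\le R$;

(*ii*) $\|a\|\le R\|a+b\|$ for all $a\in\mathcal V_i$ and $b\in\mathcal V_{i-1}+\mathcal V_{i+1}$.

Then $\|\xi\|\le39R^3$.

**Proof.** By (*i*) there are $a_i,b_i\in\mathcal V_i$ with $\|\xi-a_i-b_{i+1}\|\le R$ for each $i$. Comparing the approximations for $i$ and $i-1$ gives
$$\|(a_i-b_i)+(b_{i+1}-a_{i-1})\|\le2R.$$
So $\|a_i-b_i\|\le2R^2$ by (*ii*). Hence each vector $\rho_i=\xi-a_i-a_{i+1}$ has norm at most $3R^2$. Observe that
$$\rho_1-\rho_2+\rho_3-\rho_4=a_0-a_1,\qquad\rho_0-\rho_1+\rho_2-\rho_3+\rho_4=\xi-2a_0.$$
The first equation and (*ii*) give $\|a_0\|\le12R^3$. The second then gives $\|\xi\|\le24R^3+15R^2$. ▮

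We can now prove (6). In addition to the random orders, choose $s\in[1..g]$ and $t\in[2\tau..3\tau-1]$ uniformly and independently. Let $S^*=\{v_0,\dots,v_4\}$, and put
$$\Lambda=\frac{(D+1)\ln(1+\epsilon^{-2})}{g\tau^2}.$$
We bound three expectations.

First, (9) and Lemma 6.2 give
$$\mathbf E\sum_i(\gamma_{t,i}+\beta_{t,i})\le60\Lambda.\tag{10}$$

Second, let $d_i$ be the distance from $x_{S^*}$ to $\langle U_t\cup A_t(e_i)\cup A_t(e_{i+1})\rangle$. Condition on $s$, $t$, the earlier groups, the exposed pairs, $e_i$ and $e_{i+1}$. This fixes the subspace and $\gamma_{t,i}$. The fifth point of $S^*$ is uniform over $8\tau-2t-4\ge\tau$ of the $8\tau-4$ choices that occur in $Y(e_i,e_{i+1})$. By Lemma 6.1(a) the conditional expectation of $d_i^2$ is at most $8\exp\gamma_{t,i}$. Thus
$$\mathbf E\sum_id_i^2\exp(-\gamma_{t,i})\le40.\tag{11}$$

Third, for each possible $P$ fix vectors $p_e$ as in Lemma 5.1. For $e\in P$ define
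$$\kappa(e)=\|p_e\|^2+\frac1{8\tau-4}\sum_{\text{tests in }\mathcal Y_1\cup\dots\cup\mathcal Y_g}(p_e\cdot x_S-[e\subseteq S])^2.$$
Sum over $e\in P$. By (7) and (5a) the first terms total at most $160g\tau^2\epsilon^2$. By (5b) the second terms total at most $512g\tau^2\epsilon^2$. Given the orders, $e_0$ is uniform over $g\tau$ pairs of $P$. Thus
$$\mathbf E\,\kappa(e_0)\le672\tau\epsilon^2.\tag{12}$$

By Markov's inequality, in some outcome each of the random variables in (10)–(12) is at most four times the stated bound. Fix this outcome and put $R=13\exp(120\Lambda)$. Then $d_i\le R$ and $\exp(\beta_{t,i}/2)\le R$ for all $i$.

Let $\pi$ be the projection orthogonal to $\langle U_t\rangle$. Take $\xi=\pi x_{S^*}$ and $\mathcal V_i=\pi\langle A_t(e_i)\rangle$ in Lemma 6.3. Condition (*i*) is $d_i\le R$, and condition (*ii*) follows from Lemma 6.1(b). We conclude that
$$\operatorname{dist}(x_{S^*},\langle U_t\rangle)\le39R^3.$$

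On the other hand, $S^*$ contains the pairs $e_0,e_1$ of $P$. So (5b) gives $p_{e_0}\cdot x_{S^*}\ge1-8\epsilon\ge1/2$. A test in $U_t$ has at most one fresh point, so its set does not contain $e_0$. Hence Lemma 6.1(c) gives
$$\frac14\le(39R^3)^2\kappa(e_0)\le39^2\cdot13^6\cdot2688\;\tau\epsilon^2\exp(720\Lambda).$$
Thus $720\Lambda\ge\ln(\mu'/(\tau\epsilon^2))$ for an absolute constant $\mu'>0$. Since $g\tau^2\ge n\tau/48$, inequality (6) holds with $\mu=\min\{\mu',1/(720\cdot48)\}$. ▮

## 7. Analysis completed: the upper bound.

This section shows that Theorem 5.1 is tight to within logarithmic factors. We replace the price of a vertex by a function chosen from a fixed space of small dimension.

**Lemma 7.1.** For $0<\epsilon\le1$ there is a linear space $\Psi$ of real functions on $V$, containing the constants and of dimension $O(\epsilon^{-2}\log n)$, with this property. For $B\subseteq V$ with $|B|\ge3$, put $\eta_B=\min\{1,\epsilon(|B|-1)\}$. Then some $\psi_B\in\Psi$ equals 1 on $B$ and takes values in $[0,\eta_B]$ outside $B$.

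**Proof.** Choose unit vectors $a_v\in\mathbf R^d$, $v\in V$, with $|a_u\cdot a_v|\le\epsilon/6$ for $u\ne v$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability for some $d=O(\epsilon^{-2}\log n)$. Let $\Psi$ consist of the functions $v\mapsto\ell(a_v)$, for $\ell$ affine.

If $\eta_B=1$ take $\psi_B=1$. Otherwise $\epsilon|B|/6\le\eta_B/4<1/4$. So in each row of the Gram matrix of $\{a_u\mid u\in B\}$, the off-diagonal entries have total magnitude less than $1/4$. Hence there are coefficients $\lambda_u$ with $|\lambda_u|\le2$ and
$$\sum_{u\in B}\lambda_u\,a_u\cdot a_v=1-\eta_B/2\qquad\text{for }v\in B.$$
For $v\notin B$ this sum has magnitude at most $2\epsilon|B|/6\le\eta_B/2$. Add the constant $\eta_B/2$ to get $\psi_B$. ▮

**Theorem 7.1.** Let $n$ be even and $0<\epsilon\le1$. Every split of $K_n$ has a convex dual for maximum perfect matching with ratio $1+\epsilon$ and dimension $O(\min\{n^2,\ n\epsilon^{-2}\log n\})$.

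**Proof.** Dimension $O(n^2)$ is achieved by sharing a copy of the costs of $E_1$.

For the other bound let $w$ consist of a function $w_u\in\Psi$ for each vertex $u$. Put $\widehat w(uv)=w_u(v)+w_v(u)$. Let $F_s$ be $+\infty$ unless $\widehat w\ge c$ on $E_s$. Where that condition holds, let $F_2=0$, and let $F_1$ be the maximum of $\widehat w(M)$ over perfect matchings $M$. Both functions are convex, and their sum is at least the cost of any perfect matching.

Since $c\ge0$ and the graph is complete, a maximum perfect matching is a maximum cost matching. Take optimum duals (3), and put
$$w_u=y(u)+\tfrac12\sum_{B\ni u}z(B)\psi_B.$$
A set $B$ contributes $z(B)$ to $\widehat w(e)$ if $e\subseteq B$. It contributes between 0 and $z(B)\eta_B/2$ if $e$ crosses $B$, and otherwise nothing. So $\widehat w\ge c$.

Suppose a perfect matching $M$ has $j$ edges inside $B$. Then $|B|-2j$ of its edges cross $B$. The contribution of $B$ to $\widehat w(M)$ is at most $z(B)$ times
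$$j+(|B|-2j)\eta_B/2\le(|B|-1)/2+\eta_B/2\le(1+\epsilon)(|B|-1)/2.$$
The values $y$ contribute $y(V)$. Thus $F_1+F_2$ is at most $1+\epsilon$ times the maximum cost. ▮

## 8. Other matching formulations.

This section gives three extensions of Theorem 4.1. The first concerns primal formulations.

**Theorem 8.1.** Let $C_s\subseteq\mathbf R^{E_s}\times\mathbf R^D$, $s=1,2$, be convex sets. Suppose the perfect matching polytope of $G_k$ is
$$\{(x_1,x_2)\mid(x_1,u)\in C_1\text{ and }(x_2,u)\in C_2\text{ for some }u\}.$$
Then $D\ge2^{k-1}-1$.

**Proof.** For each perfect matching $M$ choose a corresponding vector $u_M$. Replace $C_s$ by the convex hull of the points $(M_s,u_M)$, identifying a matching with its incidence vector. This only shrinks $C_s$ and retains every perfect matching, so the same polytope is described. Put
$$F_1=\min_M\,(c(M_1)-w\cdot u_M),\qquad F_2=\min_M\,(c(M_2)+w\cdot u_M).$$
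This is the Lagrangian dual for the constraint that both sides use the same $u$. It is exact by linear programming duality. Apply Theorem 4.1(a). ▮

Next we drop the costs. The method of [BBEMN] for cardinality matching rests on the following structure. Each party has a convex set that shrinks as its edge set grows, and a common point of the two sets proves that no perfect matching exists.

**Theorem 8.2.** Suppose that in $G_k$ every $E'_s\subseteq E_s$, $s=1,2$, is assigned a convex set $C_s(E'_s)\subseteq\mathbf R^D$, with these properties.

(*i*) If $E'_s\subseteq E''_s$ then $C_s(E'_s)\supseteq C_s(E''_s)$.

(*ii*) $C_1(E'_1)$ meets $C_2(E'_2)$ if and only if $(V,E'_1\cup E'_2)$ has no perfect matching.

Then $D\ge2^{(k-1)/2}-1$.

**Proof.** We can assume $D+1\le h$. Deleting the edges that cross $S_j$ leaves no perfect matching. Choose a point $w^j$ common to the two convex sets of this subgraph.

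Fix a row $i$ and consider the columns $j$ with $(i,j)\in\Gamma$. By Lemma 4.1 and (*i*), $w^j\in C_1(M^i_1)$ if $H(X_i,T_j)=1$, and $w^j\in C_2(M^i_2)$ otherwise. By (*ii*) these two convex sets are disjoint. So the convex hulls of the two finite sets of points are disjoint, and some affine function $\ell_i$ is positive on the first and negative on the second. Scale it so that $|\ell_i(w^j)|\le1$ for all $j$.

The matrix $(\ell_i(w^j))$ has rank at most $D+1$ and satisfies the hypothesis of Lemma 3.2 with $\eta=1$. Forster's theorem completes the proof. ▮

Finally, the lower bound does not depend on dense sides.

**Theorem 8.3.** The bounds of Theorem 4.1 also hold for a split graph with a separator of $k$ vertices, maximum degree three and $2^{O(k)}$ vertices.

**Proof.** We use the standard operation that replaces a vertex $v$ by a path $v',v'',v'''$ and distributes the edges of $v$ between $v'$ and $v'''$. Perfect matchings before and after the operation correspond one to one.

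Apply it to each $v\in K$ in $G_k$, giving the edges of $E_1$ to $v'$ and those of $E_2$ to $v'''$. Put $v'v''$ in $E_1$ and $v''v'''$ in $E_2$. The vertices $v''$ form the new separator.

Then, within each side, repeatedly apply the operation to a vertex of degree $d\ge4$, so that $v'$ and $v'''$ have degrees 3 and $d-1$. This ends after $2^{O(k)}$ steps. A convex dual for the resulting graph, with the costs of the new edges fixed at zero, is a convex dual for $G_k$ of the same dimension and ratio. ▮

## 9. Concluding remarks.

The duals computed in [GT] are compact because their coordinates are chosen after the costs are known. Our results measure the effect of fixing convex coordinates in advance. Across a separator of $k$ vertices, the worst-case count rises from at most $2k-1$ to $2^{k-1}-1$. On the standard split of the complete graph it rises from $O(n)$ to nearly $n^2$ as soon as the relative error falls to $n^{-1/2}$. The results place no restriction on algorithms that change their coordinates as they run.

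Several questions remain. For the unweighted problem of Theorem 8.2 we do not know whether the exponent $k/2$ can be raised to $k$. Logarithmic factors separate Theorems 5.1 and 7.1 when $\epsilon\ge n^{-1/2}$. Finally, the argument of Sections 5–6 uses the costs in an essential way. We do not know whether convex sets as in Theorem 8.2 need dimension $\Omega(n^2)$ for some split of $K_n$.
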